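\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\mL}{\mathcal L}
\newcommand{\mN}{\mathcal N}
\newcommand{\mR}{\mathbb R}
\newcommand{\mS}{\mathcal S}
\newcommand{\var}{\operatorname{var}}
\newcommand{\hk}{\widehat\theta^{(k)}}
\newcommand{\hb}{\widehat\theta_{\textup{BAG}}}
\newcommand{\SE}{\widehat{\operatorname{SE}}{}^2}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large A short proof of asymptotic normality for bagging\\[3pt] with a smooth convex loss}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A bagging estimator averages $K$ $M$-estimators, each computed from $n$ observations drawn with replacement from a sample of size $N$.
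For a smooth convex loss on a compact convex parameter space, Gao, Zhang and Wang showed that it is asymptotically normal, with variance proportional to $(nK)^{-1}+N^{-1}$, when $n/\sqrt N\to\infty$.
We give a short and self-contained proof.
One convexity inequality, valid for every subsample, bounds the linearization error by the squared norm of a centered subsample mean.
A count of repeated indices then gives both the expectation of this bound and the limit of the linear term.
The proof needs no preliminary consistency result and treats all values of $nK/N$ together.
It uses second moments in place of eighth moments, and it requires only that $n/K+n^2/N\to\infty$ as $N\to\infty$.
\end{abstract}

\section{INTRODUCTION}

When a dataset does not fit in memory, an estimator has to be assembled from small parts of it.
Two kinds of methods are in common use.
Distributed methods divide the data into disjoint blocks and combine the block estimators \citep{zhang2013,huang2019}.
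Subsampling methods fit the model to one well chosen random subset \citep{wang2018}.
Bagging \citep{breiman1996,buhlmann2002} has features of both.
It draws $K$ subsamples of size $n$ with replacement from the $N$ observations, fits the model to each, and averages the results.

\cite{gao2023} study this procedure for $M$-estimation with a smooth convex loss and a compact convex parameter space.
Their main result (Theorem 2 there) says that, if $n/\sqrt N\to\infty$, the estimation error divided by $\{(nK)^{-1}+N^{-1}\}^{1/2}$ is asymptotically normal with the usual sandwich covariance.
Their proof has three stages.
First, each subsample estimator is shown to be $\sqrt n$-consistent.
Second, the estimating equation is expanded, and its remainder is bounded by quoting estimates that \cite{huang2019} derive for independent observations under eighth moment conditions.
Third, the linear term is analyzed conditionally on the data, with separate arguments according to whether $nK/N$ tends to zero, to infinity, or to a positive constant.

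In this article we replace these stages by two elementary lemmas.
The first is deterministic.
It bounds the linearization error of a subsample estimator by a constant times the squared norm of a single centered subsample mean.
The bound holds for every subsample, however atypical, so a variance formula is all that is needed to control the remainder.
The second lemma gives this variance formula, together with a central limit theorem for a resampled mean.
Here we condition on the sampled indices.
The mean is then one weighted sum of independent vectors, and the ratio $nK/N$ plays no role.
The two lemmas give the theorem in a few lines, with second moments in place of eighth moments.

Several of the ingredients are known.
The use of convexity to trap a minimizer near its linear approximation, without first proving consistency, follows \citet[Lemma 2]{hjort1993}.
\cite{zhang2013} and \cite{huang2019} work on an event where the empirical gradient, Hessian and Lipschitz constant are well behaved, and use the diameter of the parameter space outside it.
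We use the same quantities, but combine them into one pointwise inequality before taking any expectation.
Deterministic bounds on the linearization error are developed by \cite{kuchibhotla2018} under smallness conditions on the sample.
Compactness allows us to do without such a condition, which matters because $K$ is unrestricted.
Conditioning on bootstrap weights and applying the central limit theorem for weighted sums \citep{hajek1967} is the method of \cite{csorgo2014}; see also \cite{arenal1996}.
They center the bootstrap mean at the sample mean, whereas we center it at the population mean.
For related limit theorems, see \cite{wang2022} on a single subsample, and \cite{zou2021} on subsamples drawn without replacement, which are treated there by incomplete $U$-statistics.

Section 2 gives the setting and the results.
Section 3 uses two examples to explain how the statements are formulated, and Section 4 concludes.
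Appendices A--C contain the entire proof of the main theorem.
Appendices D and E prove two supplementary results.

\section{THE METHODOLOGY}

\subsection{Model and notations}

Let $Z_1,\dots,Z_N$ be independent copies of an observation $Z$.
Write $\ell_i(\theta)=\ell(\theta;Z_i)$ for the loss at $\theta\in\Theta\subset\mR^p$, and $\dot\ell_i$ and $\ddot\ell_i$ for its gradient and Hessian.
The true parameter is $\theta_0$.
We use the Euclidean norm for vectors and the operator norm for matrices.

Independently of the data, draw $nK$ independent indices uniformly from $\{1,\dots,N\}$.
Divide them, in order, into lists $\mS_1,\dots,\mS_K$ of length $n$.
Sums over $\mS_k$ count repeated indices with their multiplicity.
Let $\hk$ be any measurable minimizer over $\Theta$ of $\mL_k(\theta)=\sum_{i\in\mS_k}\ell_i(\theta)$.
The bagging estimator is $\hb=K^{-1}\sum_{k=1}^K\hk$.
The integers $n$ and $K$ may depend on $N$, and all limits are taken as $N\to\infty$.
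We write
\[
\tau_m=(m^{-1}+N^{-1})^{1/2},\qquad \tau=\tau_{nK}.
\]

\subsection{Statistical properties of the bagging estimator}

We work under four conditions.
\begin{enumerate}[(C1)]
\item \textbf{(Parameter Space)} The set $\Theta$ is convex and compact, and $\theta_0$ is an interior point.
\item \textbf{(Convexity)} Almost surely, $\ell(\cdot\,;Z)$ is convex on $\Theta$.
\item \textbf{(Gradient and Hessian)} We have $E\{\dot\ell_i(\theta_0)\}=0$, and $H=E\{\ddot\ell_i(\theta_0)\}$ is positive-definite. Put $V=\var\{\dot\ell_i(\theta_0)\}$ and $\Sigma=H^{-1}VH^{-1}$.
\item \textbf{(Smoothness)} There is a ball $B(\delta)=\{\theta:\|\theta-\theta_0\|<\delta\}\subset\Theta$, with $\delta>0$, on which $\ell(\cdot\,;Z)$ almost surely has an $L(Z)$-Lipschitz Hessian. The variables $\|\dot\ell_i(\theta_0)\|$, $\|\ddot\ell_i(\theta_0)\|$ and $L(Z)$ have finite second moments. Put $\mu=E\{L(Z)\}$.
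\end{enumerate}
These are implied by conditions (C1)--(C4) of \cite{gao2023}, which ask for eighth moments and a positive-definite $V$.
Our $\Sigma$ is the matrix used in their Appendix C; in their condition (C3) the letters $H$ and $V$ are interchanged.

Write $\hk-\theta_0=Q_1^{(k)}+Q_2^{(k)}$, where $Q_1^{(k)}=-H^{-1}n^{-1}\dot\mL_k(\theta_0)$ is the linear term and $Q_2^{(k)}$ is the remainder.
To measure how far a subsample is from the population, define
\[
W_i=\begin{pmatrix}\dot\ell_i(\theta_0)\\ \operatorname{vec}\{\ddot\ell_i(\theta_0)-H\}\\ L(Z_i)-\mu\end{pmatrix},
\qquad
w_k=\Big\|n^{-1}\sum_{i\in\mS_k}W_i\Big\|.
\]
The vectors $W_1,\dots,W_N$ are independent and identically distributed, with mean zero and $E\|W_1\|^2<\infty$.

\begin{lemma}\label{lem:det}
Under (C1)--(C4), there is a nonrandom constant $C$, free of $n$, $K$ and $N$, such that almost surely $\|Q_2^{(k)}\|\le C\min(w_k,w_k^2)$ for every $k$.
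\end{lemma}

Lemma \ref{lem:det} is proved in Appendix A.
It reduces the remainder to a resampled mean.
The linear term is also a resampled mean, so the next lemma deals with both.

\begin{lemma}\label{lem:mean}
Let $\xi_1,\dots,\xi_N$ be independent vectors from a fixed distribution with mean zero and finite covariance $\Gamma$.
Let $I_1,\dots,I_m$ be uniform on $\{1,\dots,N\}$, independent of each other and of the $\xi_i$.
Put $\xi^*=m^{-1}\sum_{j=1}^m\xi_{I_j}$. Then
\begin{enumerate}[(a)]
\item $E(\xi^*)=0$ and $\var(\xi^*)=\{1-(m+N)^{-1}\}\tau_m^2\Gamma$;
\item $\tau_m^{-1}\xi^*\to_d\mN(0,\Gamma)$, provided that $m\to\infty$ as $N\to\infty$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:mean} is proved in Appendix B.
Now average over the subsamples, and put $Q_j=K^{-1}\sum_{k=1}^KQ_j^{(k)}$ for $j=1,2$.
We obtain a finite sample form of Theorem 1 of \cite{gao2023}.

\begin{theorem}\label{thm:exp}
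Under (C1)--(C4), for all $n$, $K$ and $N$ we have $\hb-\theta_0=Q_1+Q_2$ with
\[
E(Q_1)=0,\qquad \var(Q_1)=\Big(1-\frac1{nK+N}\Big)\tau^2\Sigma,\qquad
E\|Q_2\|\le C'\Big(\frac1n+\frac1N\Big),
\]
where $C'=C\,E\|W_1\|^2$. In particular, $Q_2=O_p(n^{-1})$ when $n=O(N)$.
\end{theorem}

Thus the remainder is negligible on the scale $\tau$ once $n\tau\to\infty$. This leads to the main theorem.

\begin{theorem}\label{thm:clt}
Suppose that (C1)--(C4) hold and that $n/\sqrt N\to\infty$ or, more generally, $n/K+n^2/N\to\infty$ as $N\to\infty$. Then
\[
\{(nK)^{-1}+N^{-1}\}^{-1/2}(\hb-\theta_0)\to_d\mN(0,\Sigma).
\]
\end{theorem}

Both theorems are proved in Appendix C.
When $n/\sqrt N\to\infty$, the sequence $K$ is arbitrary, and $nK/N$ need not have a limit.
The case $n/K\to\infty$ has a counterpart for sampling without replacement in Theorem 2(ii) of \cite{zou2021}.

For inference, \cite{gao2023} propose the variance estimator
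\[
\SE(\hb)=\tau^2\,\frac nK\sum_{k=1}^K(\hk-\hb)(\hk-\hb)^\top .
\]
The same two lemmas give their Theorem 3, again with second moments only. The proof is in Appendix D.

\begin{theorem}\label{thm:se}
Suppose that (C1)--(C4) hold, $n\to\infty$, $K\to\infty$ and $n/N\to0$. Then $E\{\SE(\hb)\}=\tau^2\Sigma+o(\tau^2)$.
\end{theorem}

\section{TWO EXAMPLES}

Our formulation departs from the wording of \cite{gao2023} in two further places. The examples below give the reasons. Neither is used in the proofs of the theorems.

First, we minimize over $\Theta$.
\cite{gao2023} introduce $\hk$ as a minimizer over $\mR^p$, and then take the parameter space to be the compact set $\Theta$.
The bounds that they quote from \cite{huang2019} concern optimizers over $\Theta$.
For unrestricted $K$, the constraint cannot be omitted.

\textbf{Example 1. (Logistic Regression)}
Let $Y$ be Bernoulli with mean $1/2$, and let $\ell(\theta;Y)=\log(1+e^\theta)-Y\theta$.
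With $\Theta=[-1,1]$ and $\theta_0=0$, conditions (C1)--(C4) hold with moments of every order.
Given the data, the subsamples are independent, and each has all its responses equal with probability at least $2^{-n}$.
The loss of such a subsample has no minimizer on $\mR$.
Hence, for $K=4^n$, the unconstrained bagging estimator is undefined with probability tending to one.

Under the moment conditions of \cite{gao2023}, this can only happen for very large $K$.

\begin{proposition}\label{prop:free}
Suppose that (C1)--(C4) hold, that $\ell(\cdot\,;Z)$ is almost surely convex on $\mR^p$, and that $E\|W_1\|^8<\infty$.
If $K=o(n^4)$, then with probability tending to one every $\mL_k$ has the same minimizers over $\mR^p$ as over $\Theta$.
\end{proposition}

The proof is in Appendix E.
Under these assumptions Theorem \ref{thm:clt} therefore holds for the unconstrained estimator too.
When $n/\sqrt N\to\infty$, this covers every $K=O(N^2)$.

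Second, our bound for $Q_2$ contains the term $N^{-1}$.
It can be absorbed into $n^{-1}$ in the subsampling range $n\le N$, but not in general.

\textbf{Example 2. (Reciprocal of a Mean)}
Let $Y$ be uniform on $\{1/2,3/2\}$, and let $\ell(\theta;Y)=Y\theta-\log\theta$ on $\Theta=[1/2,2]$.
Then $\theta_0=H=1$.
Take $K=1$ and $n\to\infty$, and let $Y^*$ be the subsample mean.
We have $\hb=1/Y^*$ and $Q_2=(Y^*-1)^2/Y^*$.
By Lemma \ref{lem:mean}(b), $Q_2/(n^{-1}+N^{-1})\to_d\chi_1^2/4$.
So the order given in Theorem \ref{thm:exp} is attained.

\section{CONCLUDING REMARKS}

We have derived the asymptotic normality of the bagging estimator under (C1)--(C4) from one convexity inequality and one count of repeated indices.
The inequality makes no use of the sampling scheme.
For any other scheme with subsample size $n$ and $E(w_k^2)=O(n^{-1})$, it gives $E\|Q_2^{(k)}\|=O(n^{-1})$ at once.
This includes sampling without replacement and division into disjoint blocks, where each subsample consists of $n$ independent observations.
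The argument does depend on a locally Lipschitz Hessian, and it does not cover nonsmooth problems such as quantile regression.

\appendix

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX A: PROOF OF LEMMA 1}

Translate so that $\theta_0=0$.
Write $F=n^{-1}\mL_k$, $w=w_k$, $u=Q_1^{(k)}$ and $r=\|\hk-u\|=\|Q_2^{(k)}\|$.
Let $\lambda\in(0,1]$ be a lower bound for the eigenvalues of $H$.
By the definition of $w$, we have $\|u\|\le w/\lambda$ and $\|\ddot F(0)-H\|\le w$, and $\ddot F$ is $(\mu+w)$-Lipschitz on $B(\delta)$.
Since $\dot F(0)=-Hu$, every $\theta\in B(\delta)$ satisfies
\begin{align}
\|\dot F(\theta)-H(\theta-u)\|
&=\Big\|\int_0^1\{\ddot F(t\theta)-H\}\theta\,dt\Big\|\nonumber\\
&\le w\|\theta\|+(\mu+w)\|\theta\|^2
\le c\,\big(w^2+\|\theta-u\|^2\big),\label{eq:taylor}
\end{align}
with $c=2(1+\delta+\mu)/\lambda^2$.
The last step uses $w\|\theta\|^2\le\delta w\|\theta\|$ and the fact that both $w$ and $\|\theta\|$ are at most $(w+\|\theta-u\|)/\lambda$.
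Put $\rho=\min\{\delta/2,\lambda/(2c)\}$, so that $\rho<1$.

Suppose that $w<\lambda\rho$, so that $\|u\|<\rho$.
Let $\theta$ be the point of the segment from $u$ to $\hk$ at distance $s=\min(r,\rho)$ from $u$.
The segment lies in $\Theta$, and $\theta\in B(\delta)$.
On this segment $F$ is convex and is smallest at the endpoint $\hk$.
It is therefore nonincreasing along the segment, which gives $(\theta-u)^\top\dot F(\theta)\le0$.
By \eqref{eq:taylor} and $cs\le\lambda/2$,
\[
\lambda s^2\le(\theta-u)^\top\{H(\theta-u)-\dot F(\theta)\}\le cs(w^2+s^2)\le csw^2+\lambda s^2/2 .
\]
Hence $s\le2cw^2/\lambda<2c\lambda\rho^2\le\rho$.
This forces $r=s$, and so $r\le2cw^2/\lambda$. Here $w^2=\min(w,w^2)$, because $w<1$.

If instead $w\ge\lambda\rho$, let $D$ be the diameter of $\Theta$. Then
\[
r\le D+\frac w\lambda\le(D+\rho)\frac{w}{\lambda\rho}\le(D+\rho)\Big(\frac{w}{\lambda\rho}\Big)^2 .
\]
The lemma follows with $C=\max\{2c/\lambda,\ (D+\rho)/(\lambda\rho)^2\}$. \qed

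\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX B: PROOF OF LEMMA 2}

Let $M_i$ be the number of times that index $i$ is drawn, and put $a_i=M_i/(m\tau_m)$.
Then $\tau_m^{-1}\xi^*=\sum_{i=1}^Na_i\xi_i$, and the weights are independent of the $\xi_i$.
The sum $\sum_iM_i^2$ counts the ordered pairs $(j,l)$ with $I_j=I_l$, and $\sum_iM_i^3$ counts the corresponding triples.
The events $\{I_j=I_l\}$ with $j<l$ have probability $1/N$ and are pairwise independent. Therefore
\begin{gather*}
E\sum_iM_i^2=m+\frac{m(m-1)}N,\qquad
\var\Big(\sum_iM_i^2\Big)\le\frac{2m^2}N,\\
E\sum_iM_i^3\le m+\frac{3m^2}N+\frac{m^3}{N^2}\le2m^3\tau_m^4 .
\end{gather*}
Since $(m\tau_m)^2=m+m^2/N\ge m$, these give
\begin{equation}\label{eq:weights}
E\sum_ia_i^2=1-\frac1{m+N},\qquad
\var\Big(\sum_ia_i^2\Big)\le\frac2N,\qquad
E\sum_ia_i^3\le2\tau_m .
\end{equation}
Given the weights, $\sum_ia_i\xi_i$ has mean zero and covariance $\Gamma\sum_ia_i^2$. This proves (a).

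If $m,N\to\infty$, then \eqref{eq:weights} shows that $\sum_ia_i^2\to_p1$ and $\max_ia_i\to_p0$.
Fix a vector $t$, put $v=t^\top\Gamma t$, and let $\varphi$ be the characteristic function of $t^\top\xi_1$.
As $a\to0$, we have $\varphi(a)=\exp[-a^2\{v/2+o(1)\}]$.
Hence $\prod_i\varphi(a_i)\to_pe^{-v/2}$.
This product has modulus at most one, and its expectation is the characteristic function of $\sum_ia_i\xi_i$ at $t$.
Bounded convergence and L\'evy's continuity theorem give (b). \qed

\section*{APPENDIX C: PROOFS OF THEOREMS 1 AND 2}

The $K$ subsamples together form $nK$ independent uniform draws.
So $Q_1$ is the mean $\xi^*$ of Lemma \ref{lem:mean}, with $m=nK$, $\xi_i=-H^{-1}\dot\ell_i(\theta_0)$ and $\Gamma=\Sigma$.
Part (a) gives its mean and variance.
Next, Lemma \ref{lem:det} and part (a), now with $m=n$ and $\xi_i=W_i$, give
\[
E\|Q_2\|\le\frac CK\sum_{k=1}^KE(w_k^2)\le C\,E\|W_1\|^2\Big(\frac1n+\frac1N\Big).
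\]
This proves Theorem \ref{thm:exp}.

Under the assumptions of Theorem \ref{thm:clt}, $(n\tau)^2=n/K+n^2/N\to\infty$, and in particular $n\to\infty$.
Part (b) gives $\tau^{-1}Q_1\to_d\mN(0,\Sigma)$.
Since $\tau\ge N^{-1/2}$, we also have $\tau^{-1}E\|Q_2\|\le C'\{(n\tau)^{-1}+N^{-1/2}\}\to0$.
Theorem \ref{thm:clt} follows from Slutsky's theorem. \qed

\section*{APPENDIX D: PROOF OF THEOREM 3}

Here $n\tau_n^2\to1$.
Let $\zeta\sim\mN(0,\var(W_1))$.
By Lemma \ref{lem:mean}, $nw_1^2\to_d\|\zeta\|^2$ and $E(nw_1^2)\to E\|\zeta\|^2$.
Nonnegative integrable variables that converge in distribution, and whose means converge to the finite mean of the limit, are uniformly integrable \citep[Theorem 3.6]{billingsley1999}.
This applies to $nw_1^2$.
Since $w_1\to_p0$ and the $w_k$ are identically distributed, Lemma \ref{lem:det} yields
\[
\max_k\,nE\|Q_2^{(k)}\|^2\le C^2E\{nw_1^2\min(1,w_1^2)\}\to0 .
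\]
By Jensen's inequality, $nE\|Q_2\|^2\to0$ as well.
Lemma \ref{lem:mean}(a) gives $nE(Q_1^{(k)}Q_1^{(k)\top})\to\Sigma$ and $nE\|Q_1\|^2\le(K^{-1}+n/N)\operatorname{tr}(\Sigma)\to0$.
Thus $\hk-\hb=Q_1^{(k)}+R_k$, where $R_k=Q_2^{(k)}-Q_1-Q_2$ satisfies $\max_knE\|R_k\|^2\to0$.
By the Cauchy--Schwarz inequality,
\[
nE\{(\hk-\hb)(\hk-\hb)^\top\}\to\Sigma
\]
uniformly in $k$. Averaging over $k$ and multiplying by $\tau^2$ gives the theorem. \qed

\section*{APPENDIX E: PROOF OF PROPOSITION 1}

Let $\lambda$ and $\rho$ be as in Appendix A.
If $w_k<\lambda\rho$, the argument there gives $\|u\|<\rho$ and $r<\rho$.
So every minimizer of $\mL_k$ over $\Theta$ lies in the open ball $B(\delta)$, and by convexity it is a minimizer over $\mR^p$.
There is no minimizer outside $\Theta$, since the set of minimizers is convex and would then meet the boundary of $\Theta$.
It remains to show that $P(\max_kw_k\ge\lambda\rho)\to0$.

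For independent and identically distributed centered vectors $\eta_j$, the Marcinkiewicz--Zygmund inequality gives $E\|n^{-1}\sum_{j=1}^n\eta_j\|^8\le An^{-4}E\|\eta_1\|^8$, where $A$ depends only on the dimension.
Put $\overline W=N^{-1}\sum_{i=1}^NW_i$.
Apply the inequality, given the data, to the vectors $W_i-\overline W$ with $i\in\mS_k$, and take expectations. We get
\[
E\Big\|n^{-1}\sum_{i\in\mS_k}W_i-\overline W\Big\|^8\le2^8An^{-4}E\|W_1\|^8 .
\]
Markov's inequality, a union bound and the law of large numbers now give
\[
P\Big(\max_kw_k\ge\lambda\rho\Big)\le P\big(\|\overline W\|\ge\lambda\rho/2\big)+O(Kn^{-4})\to0,
\]
as required. \qed

\end{document}
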